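# Between the Ball and Stability: A Sharp Sample Threshold for Gradient Descent with $k$ Outputs

Claude

*Autonomous unpublished manuscript*

## Abstract

Unregularized full-batch Gradient Descent (GD) learns a convex Lipschitz generalized linear model with $\tilde O(1/\varepsilon^2)$ samples and iterations, whereas general stochastic convex optimization requires $\Theta(1/\varepsilon^4)$ iterations. We ask how one rate turns into the other when the linear predictor has $k$ outputs, and show that it does so by a jump. With $O(\sqrt k/\varepsilon^2)$ samples, as many iterations suffice. With polynomially fewer samples, $\varepsilon^{-4+o(1)}$ iterations are necessary, whatever the step size. More generally, we determine the worst-case excess risk of $T$ iterations on $n$ samples, up to a factor $n^{o(1)}$, for every step size and all $k\le n\le T$. It equals the better of two bounds, one from stability and one from uniform convergence in a distribution-dependent ball. Combining the two arguments gives no polynomial improvement.

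## 1 Introduction

There are two standard explanations for why early-stopped GD generalizes on a nonsmooth convex problem. The first is stability [4]. It applies to every convex Lipschitz loss and gives the optimal sample size $O(1/\varepsilon^2)$. However, it requires very small steps and $\Theta(1/\varepsilon^4)$ iterations, and in general this cost is unavoidable [2].

The second is due to Amir, Livni and Srebro [1]. They showed that GD stays near its own trajectory on the population risk. For a scalar generalized linear model (GLM), uniform convergence around that trajectory then gives $\tilde O(1/\varepsilon^2)$ samples and iterations.

Linear predictors $x\mapsto Wx$ with $k$ outputs connect the two settings. The case $k=1$ is a GLM, and an unrestricted $k$ gives all of stochastic convex optimization (SCO). As $k$ grows, how many iterations does GD need at the optimal sample size? If we can afford somewhat more iterations, can we use somewhat fewer samples?

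**Our main result.** There is no gradual trade-off of this kind. GD learns with $O(\sqrt k/\varepsilon^2)$ samples and iterations. Polynomially below that sample size it needs $\varepsilon^{-4+o(1)}$ iterations, as if the loss had no linear structure.

For example, take $k=\varepsilon^{-0.2}$. With $\varepsilon^{-2.1}$ samples, $\varepsilon^{-2.1}$ iterations reach excess risk $O(\varepsilon)$. With $\varepsilon^{-2.09}$ samples, $\varepsilon^{-4+o(1)}$ iterations are required. Thus any polynomially growing number of outputs eliminates the speed-up of [1] at the optimal sample size.

**Stability vs. uniform convergence.** It is tempting to combine the two explanations. The output of GD is close to a stable function of the sample, so one might use stability for that center and uniform convergence for the small ball around it. This would give $O(k/\varepsilon^2)$ iterations at the optimal sample size. Our lower bound shows that the combination is false (Section 4). A few unstable bits suffice to authenticate a stable record of the whole sample, and a convex loss can then distinguish training points from fresh ones.

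**Context and earlier work.** For vector-valued prediction, Maurer's contraction inequality [5] bounds the sample complexity of empirical risk minimization by $O(k/\varepsilon^2)$. Schliserman and Koren [6], improving on Magen and Shamir [7], showed that this is tight up to logarithms for worst-case minimizers. Our threshold is smaller by a factor $\sqrt k$. The upper bound that achieves it is a short extension of [1]. The main contribution is the matching lower bound.

Earlier lower bounds for GD and other full-batch methods concern general SCO [2, 3, 8, 9, 10]. The closest is Livni's [9], stated for projected GD with step size $\eta$. In dimension $k$, and for $T\le k^3$, it is of order $\min\{k/n,1\}\cdot\min\{\eta\sqrt T,1\}$. For $\eta T=\sqrt n$ and $T=n^2/k$, this expression is $(k/n)^{3/2}$, while we obtain $(k/n)^{1/2}n^{-o(1)}$. Livni also asks whether the dimension and stability bounds combine as a product or as a minimum. Our instances have $n^{1-o(1)}$ parameters, so they do not settle that question.

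We borrow several ideas:

- Penalties built from nearly orthogonal codewords are due to Feldman [11]. Burla and Livni [10] link such a codeword to a linear record of the sample.
- Encoding the sample in a negligible coordinate comes from [8, 9].
- Hash trees are due to Merkle [12]. Trees whose labels are sums of per-item contributions appear in [13].
- Sparse parity checks go back to Gallager [14], and their recursive use to Spielman [15].

## 2 Problem Setup and Background

An example is a pair $z=(x,y)$ with $x\in\mathbb R^d$ and $\|x\|\le1$. A predictor $W\in\mathbb R^{k\times d}$ incurs the loss
$$f(W;z)=\ell(Wx,y),$$
where $\ell(\cdot,y)$ is convex and $1$-Lipschitz in the Euclidean norm. We may assume $\ell(0,y)=0$. Matrices carry the Frobenius norm. For a distribution $D$ and a sample $S\sim D^n$, we write $F_D$ and $F_S$ for the population and empirical risks.

### 2.1 Gradient Descent (without projections)

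Fix a measurable subgradient selection $g(W;z)$, with empirical and population means $g_S$ and $g_D$. GD computes
$$W_0=0,\qquad W_{t+1}=W_t-\eta\, g_S(W_t),\qquad \bar W=\frac1T\sum_{t=1}^TW_t .$$
We study its worst-case excess risk
$$\mathcal E_k(n,\eta,T)=\sup\Big\{\mathbb E\,F_D(\bar W)-\min_{\|W\|\le1}F_D(W)\Big\},$$
where the supremum is over $d$, $\ell$, $D$ and $g$. Since outputs may be left unused, $\mathcal E_k$ is nondecreasing in $k$.

We use two known facts. The standard subgradient analysis gives
$$F_S(\bar W)-\min_{\|W\|\le1}F_S(W)=O\Big(\eta+\frac1{\eta T}\Big).\tag{1}$$
By [4], replacing one example moves each iterate by $O(\eta\sqrt T+\eta T/n)$. Consequently
$$\mathbb E\big[F_D(\bar W)-F_S(\bar W)\big]=O\Big(\eta\sqrt T+\frac{\eta T}n\Big).\tag{2}$$

### 2.2 The distribution-dependent ball

Let $W^D_t$ be the iterates of GD with $g_D$ in place of $g_S$. The first lemma below is a second-moment form of the proximity bound of [1]. The second is a form of vector contraction [5] that allows a random radius. Both are proved in Appendix A.

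**Lemma 2.1.** For all $t\le T$,
$$\big(\mathbb E\|W_t-W_t^D\|^2\big)^{1/2}\le \frac{2\eta T}{\sqrt n}+2\eta\sqrt T.$$

**Lemma 2.2.** For every fixed matrix $U$ and every sample-dependent matrix $W$,
$$\mathbb E\big[F_D(W)-F_S(W)\big]\le\sqrt{2\pi k/n}\;\big(\mathbb E\|W-U\|^2\big)^{1/2}.$$

## 3 Main Results

**Theorem 3.1 (threshold).**

1. For all $k\ge1$ and $\varepsilon\in(0,1)$, the choice $n=T=\lceil\sqrt k/\varepsilon^2\rceil$ and $\eta=1/(\varepsilon T)$ gives $\mathcal E_k(n,\eta,T)=O(\varepsilon)$.
2. For every $\delta\in(0,1)$ there is $\varepsilon_0>0$ such that the following holds for $\varepsilon\le\varepsilon_0$ and $k\le\varepsilon^{-4}$. If
$$n\le\frac{\sqrt k}{\varepsilon^{2-\delta}}\qquad\text{and}\qquad T\le\frac1{\varepsilon^{4-\delta}},$$
then $\mathcal E_k(n,\eta,T)\ge\varepsilon^{1-\delta/5}$ for every $\eta>0$.

The exponent $4$ is also sharp. By (1) and (2), $O(1/\varepsilon^4)$ iterations and $O(1/\varepsilon^2)$ samples suffice for every $k$.

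Theorem 3.1 follows from two bounds that hold for all step sizes and horizons.

**Theorem 3.2 (upper bound).** For all $k,n,\eta,T$,
$$\mathcal E_k(n,\eta,T)=O\left(\min\Big\{1,\frac1{\eta T}\Big\}+\eta+\frac{\eta T}n+\min\Big\{\eta\sqrt T,\ \frac{\sqrt k\,\eta T}n+\eta\sqrt{\frac{kT}n}\Big\}\right).$$

**Theorem 3.3 (lower bound).** There is an absolute constant $c_0>0$ such that for all $k\le n$ and all $\eta,T$,
$$\mathcal E_k(n,\eta,T)\ge c_0\,e^{-16(\ln n)^{2/3}}\left(\min\Big\{1,\frac1{\eta T}\Big\}+\eta+\frac{\eta T}n+\min\Big\{\eta\sqrt T,\ \frac{\sqrt k\,\eta T}n\Big\}\right).$$
The hard instances work for every subgradient selection.

When $T\ge n$ we have $\eta\sqrt{kT/n}\le\sqrt k\,\eta T/n$, so the bounds match up to $n^{o(1)}$. Optimizing the step size shows that for $k\le n\le T$, up to the same factor,
$$\inf_\eta\mathcal E_k(n,\eta,T)\approx\frac1{\sqrt n}+\min\Big\{\frac1{T^{1/4}},\ \frac{k^{1/4}}{\sqrt n}\Big\}.$$
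In particular, the best attainable risk is essentially constant from $T=n$ to $T=n^2/k$.

**Scope.** Because of the subpolynomial factor, Theorem 3.3 gives no information on the dependence on $k$ when $k$ is polylogarithmic in $n$. For $T<n$ we do not match the term $\eta\sqrt{kT/n}$, which does not affect Theorem 3.1. As in [8, 9], the hard instances depend on $\eta$ and $T$ and use exact arithmetic.

## 4 Comparison with Uniform Convergence around a Stable Center

The radius in Lemma 2.1 has a sampling part, $\eta T/\sqrt n$, and a discretization part, $\eta\sqrt T$. Letting the center depend on the sample in a stable way removes the first part.

**Claim.** There is a matrix $C(S)$ with $\|\bar W-C(S)\|\le\eta\sqrt{8T}$ that moves by $O(\eta T/n)$ when one example is replaced.

*Proof.* Let $N=n^2$, let $\tilde W_j$ be GD on $S$ with step $\eta/N$, and put $C(S)=\frac1T\sum_{t=1}^T\tilde W_{Nt}$. By [4], its stability is $O(\eta\sqrt{T/N}+\eta T/n)=O(\eta T/n)$.

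Extend $W_t$ to fractional times by linear interpolation. Put $E_j=W_{j/N}-\tilde W_j$ and $t=\lfloor j/N\rfloor$. Subgradients are monotone and $\|W_{j/N}-W_t\|\le\eta$, so
$$\langle g_S(W_t)-g_S(\tilde W_j),E_j\rangle\ge-2\eta.$$
Hence $\|E_{j+1}\|^2\le\|E_j\|^2+4\eta^2/N+4\eta^2/N^2$, and $\|E_{Nt}\|^2\le8\eta^2t$. ∎

If Lemma 2.2 held around $C(S)$ at an additive cost equal to its stability, the generalization gap would be $O(\eta T/n+\eta\sqrt{kT/n})$. This hypothetical bound, in the spirit of hypothesis-set stability [16], is correct at both ends. It is the bound of [1] for $k=1$ and the bound (2) for $k=n$.

It fails in between. Take $k=\sqrt n$, $T=n^{3/2}$ and $\eta=1/n$. The hypothetical bound and (1) would give excess risk $O(n^{-1/2})$. Theorem 3.3 gives $n^{-1/4-o(1)}$, which is essentially the whole radius $\eta\sqrt T$. Around a stable center, the trivial Lipschitz estimate can therefore be nearly tight.

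## 5 Technical Overview

We describe the lower bound, ignoring factors $n^{o(1)}$. Put $\beta=\eta T/n$ and consider the critical case $\eta\sqrt T=\beta\sqrt k$. The goal is to raise the loss of unseen points by $\beta\sqrt k$ without activating any penalty on a training point.

There are two ways to write information into $W$. Each example can move a few entries by $\beta$. Thus $n/k$ columns can record the sample, with $k$ bits per column. This record is stable, so it cannot by itself cause overfitting beyond $\beta$. Discretization can also move $W$ in an unstable way, but only by $\eta\sqrt T$. That is enough to write just one column at amplitude $\beta\sqrt k$.

**A hash tree.** We make the $n/k$ words that record the sample the leaves of a tree. An inner word concatenates the hashes of its children. The hash is a sparse parity-check matrix, so one example affects few bits, while distinct words with the same hash differ in many bits. All words except the root are stored stably. The root is stored unstably, as one of exponentially many nearly orthogonal vectors.

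A *certificate* for a point is a consistent root-to-leaf sequence of words asserting that the point was not sampled. Its score is an affine function of $W$ that measures agreement with the stored tree. The penalty at that point is the positive part of the best score, and is therefore convex.

An unseen point has a truthful certificate. For a training point, every certificate either has the wrong root, or first departs from the stored tree at a hash collision and is wrong in many bits. Either error costs $\beta\sqrt k$.

**Computing parities with convex losses.** Linear losses supply an integer count $X$, whereas the tree needs $X\bmod2$. We drive two coordinates by the same count against two piecewise linear potentials. In suitable units they converge to $2X$ and $2X+(X\bmod2)$. Both limits are increasing in $X$, as convexity requires, and their difference is the parity.

**Writing the root.** The first step records the sample in a negligible coordinate. The second starts an oscillation of period two along the root's codeword. The oscillation keeps the corresponding branch of a maximum active, and that branch slowly pushes another block of coordinates along the same codeword.

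## A Main Proofs

### A.1 Proof of Lemma 2.1

We follow [1]. Put $E_t=W_t-W_t^D$ and $Z_t=g_S(W^D_t)-g_D(W^D_t)$. Since $W_t^D$ is deterministic, $\mathbb E\|Z_t\|^2\le1/n$. Monotonicity of $g_S$ gives
$$\|E_{t+1}\|^2\le\|E_t\|^2+2\eta\|Z_t\|\|E_t\|+4\eta^2.$$
Let $r^2=\max_{t\le T}\mathbb E\|E_t\|^2$. Summing and applying Cauchy–Schwarz gives $r^2\le2\eta Tr/\sqrt n+4\eta^2T$, which implies the lemma. ∎

### A.2 Proof of Lemma 2.2

Fix $\lambda>0$. Apply symmetrization, and then use Jensen's inequality to replace the Rademacher signs by $\sqrt{\pi/2}$ times standard Gaussians $\zeta_i$. This gives
$$\mathbb E\sup_V\big[(F_D-F_S)(U+V)-\lambda\|V\|^2\big]\le\mathbb E\sup_V\Big[\frac{\sqrt{2\pi}}n\sum_i\zeta_if(U+V;z_i)-\lambda\|V\|^2\Big].$$

We use the Sudakov–Fernique inequality in the following form [17]: of two Gaussian processes with the same mean function, the one with larger increment variances has the larger expected supremum. Since
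$$|f(U+V;z_i)-f(U+V';z_i)|\le\|(V-V')x_i\|,$$
we may replace $\zeta_if(U+V;z_i)$ by $\langle\boldsymbol\zeta_i,Vx_i\rangle$, with independent $\boldsymbol\zeta_i\sim N(0,I_k)$. The expected supremum becomes
$$\frac{2\pi}{4\lambda n^2}\,\mathbb E\Big\|\sum_i\boldsymbol\zeta_ix_i^\top\Big\|^2\le\frac{\pi k}{2\lambda n}.$$
The expected gap at $W$ is therefore at most $\lambda\,\mathbb E\|W-U\|^2+\pi k/(2\lambda n)$. Optimize over $\lambda$. ∎

### A.3 Proof of Theorem 3.2

Apply Lemma 2.2 with $W=\bar W$ and $U=\frac1T\sum_{t=1}^TW^D_t$. By Lemma 2.1, the expected gap is $O(\sqrt k\,\eta T/n+\eta\sqrt{kT/n})$. Take the better of this bound and (2), and add (1).

If $\eta T\le1$, then $\|\bar W\|\le1$ and the excess risk is at most $2$. This justifies truncating $1/(\eta T)$ at $1$. ∎

### A.4 Proof of Theorem 3.1

Part 1 follows by substitution in Theorem 3.2.

For part 2, put $k'=\min\{k,n\}$ and $\tau=\eta T$. The hypotheses give $n\le\varepsilon^{-4+\delta}$, and both $\sqrt{k'}/n$ and $1/\sqrt T$ are at least $\varepsilon^{2-\delta/2}$. The parenthesis in Theorem 3.3, applied with $k'$, is therefore at least
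$$\min\{1,1/\tau\}+\tau\varepsilon^{2-\delta/2}\ge\varepsilon^{1-\delta/4}.$$
Since $n\le\varepsilon^{-4}$, the factor in front of it exceeds $\varepsilon^{\delta/20}$ for small $\varepsilon$. Finally, $\mathcal E_k\ge\mathcal E_{k'}$. ∎

## B Proof of Theorem 3.3

Put
$$A=\big\lceil e^{(\ln n)^{2/3}}\big\rceil,\qquad\Lambda=\min\big\{\eta\sqrt T,\ \sqrt k\,\eta T/n\big\}.$$

**Proposition B.1.** There is an absolute constant $n_0$ with the following property. If $n\ge n_0$, $A^4\le k\le n$ and $\Lambda\ge A^{10}\eta$, then some instance with $k$ outputs has $\min F_D=F_D(0)=0$ and $\mathbb E\,F_D(\bar W)\ge\Lambda/A^{16}$.

### B.1 Reduction to Proposition B.1

The first three terms in Theorem 3.3 are standard (see [2, 18]) and need only $k=1$. We give instances for completeness.

- Take $f(w)=-\lambda w$ with $\lambda=\min\{1,1/(2\eta T)\}$. Then $\bar w\le1/2$, and the excess risk is at least $\lambda/2$.
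- Take $f(w)=|w-\lambda|-\lambda$ with $\lambda=\min\{1,\eta/4\}$. The iterates alternate between $\eta$ and $0$. Hence $\bar w\ge\eta/2$, and the excess risk is at least $\eta/4$.
- Let $x$ be a uniform basis vector of $\mathbb R^n$ and $y$ a uniform sign. Take $\ell(a,y)=\frac12\big(-ya+(-ya-\lambda)_+\big)$ with $\lambda=\eta T/(8n)$. Then $F_D(w)=\frac1{4n}\sum_j(|w_j|-\lambda)_+$. A coordinate sampled exactly once has $|\bar w_j|\ge2\lambda$, and on average there are at least $n/e$ such coordinates. The excess risk is $\Omega(\eta T/n)$.

If a hypothesis of Proposition B.1 fails, then $\Lambda$ is at most $\sqrt{n_0}\,\eta T/n$, $A^2\eta T/n$ or $A^{10}\eta$. In every case, each of the four terms in Theorem 3.3 is $O(A^{16}\mathcal E_k)$. This proves the theorem, given the proposition.

From now on $n$ is sufficiently large, and all $o(1)$ terms depend only on $n$.

### B.2 Parameters and codes

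Let $m=A\lfloor k/A^3\rfloor$, and let $L$ be the largest integer with $A^Lm\le n/A$. Then
$$m\ge A^2,\qquad \frac k{2A^2}\le m\le\frac k{A^2},\qquad1\le L\le(\ln n)^{1/3}.$$
With $q=\lceil\log_2(4n)\rceil$, the quantities $L$, $\ln n$ and $q^L$ are all $A^{o(1)}$. Define
$$t_0=\Big\lfloor\frac T{A^4}\Big\rfloor,\qquad G=\frac\Lambda{A^9},\qquad R=AG,\qquad\gamma=\frac G{2A^2},$$
$$\Delta=\frac G{\sqrt m},\qquad h=\frac{A\Delta}{t_0},\qquad\kappa=\frac{hn}\eta,\qquad\mu=\frac R{\eta t_0}.$$
The hypotheses $\Lambda\ge A^{10}\eta$ and $k\le n$ imply $T\ge A^{10}\sqrt n$. We obtain
$$t_0\ge A^5\sqrt n,\qquad\kappa\le3A^{-3},\qquad\mu R\le\eta/100,\qquad\mu\le1.\tag{3}$$
The bound on $\kappa$ uses $\Lambda\le\sqrt k\,\eta T/n$. The last two bounds use $\Lambda\le\eta\sqrt T$.

A *word* is an element of $\{0,1\}^m$.

**Lemma B.2.**

(a) There are unit vectors $a(b)\in\mathbb R^{12m}$, indexed by words, with $|\langle a(b),a(b')\rangle|\le1/2$ for $b\ne b'$.

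(b) There is $H\in\mathbb F_2^{(m/A)\times m}$ with at most $q$ ones per column such that distinct words with $Hb=Hb'$ differ in more than $m/A^2$ positions.

*Proof.* For (a), take normalized random sign vectors. By Hoeffding's inequality, the failure probability is at most $4^me^{-12m/8}<1$.

For (b), let each column be the sum of $q$ independent uniform basis vectors. Fix a word of weight $j$, where $1\le j\le m/A^2$. If it lies in the kernel, at least half of its $jq$ draws repeat an earlier draw. Each draw does so with conditional probability at most $jqA/m\le1/16$. The word therefore lies in the kernel with probability at most $2^{jq}16^{-jq/2}=2^{-jq}$. Finally, $\sum_{j\ge1}m^j2^{-jq}<1$. ∎

### B.3 The instance

**The tree.** Take the complete $A$-ary tree with levels $0,\dots,L$ and root $o$. Each node has $m$ positions.

- At an inner node they form $A$ *segments* of length $m/A$, one for each child.
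- At a leaf they form $m/A$ *cells* of length $A$.

The total number of cells is $N=A^{L-1}m$, so $n/A^3<N\le n/A^2$.

For a cell $c$, write $v_0=o,v_1,\dots,v_L$ for the path to its leaf. Given $\omega\in\{0,1\}^A$, let $\omega_L$ be the word equal to $\omega$ on $c$ and zero elsewhere. Recursively, let $\omega_{l-1}$ equal $H\omega_l$ on the segment of $v_l$ and zero elsewhere. Each $\omega_l$ has at most $Aq^L$ ones.

A sequence of words $b=(b_0,\dots,b_L)$ is *consistent* if $b_{l-1}$ equals $Hb_l$ on the segment of $v_l$, for every $l\ge1$. It is a *certificate for $c$* if, in addition, $b_L$ vanishes on $c$.

**The distribution.** There are four kinds of examples.

- A *data example* $(c,\omega,\xi)$. Each cell $c$ has probability $1/n$. The string $\omega\in\{0,1\}^A$ and the sign $\xi$ are uniform and independent.
- An *anchor* for each node $v$. At level $l$ it has probability $n_v/n$, where $n_v=n/(4(L+1)A^l)$.
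- A *controller*, with probability $1/2$.
- An example with zero loss, which takes the remaining probability.

Note that $n_v\ge Am/(4(L+1))\ge\max\{A^2,2Lm\}$. Set $J_v=\lfloor\sqrt{n_v}/A^{1/4}\rfloor\le\sqrt n$.

For a node $v$ at level $l$, its *true word* $B_v$ is the sum modulo $2$ of $\omega_l$ over the data examples in $S$ whose path contains $v$. By linearity, the true words along every path are consistent.

**The matrix.** The columns of $W$ are indexed by nodes. Its rows are divided into bands:

- storage bands $(l,0)$ and $(l,1)$ for $l=1,\dots,L$, each with $m$ rows;
- bands $u$ and $s$, each with $12m$ rows;
- a single row $p$.

This uses $(2L+24)m+1\le k$ rows. A superscript denotes restriction to a band.

**Tags.** Choose positive numbers $\alpha(c,\omega)\le\alpha_0$ that are linearly independent over $\mathbb Q$. Here $\alpha_0$ is any number small enough that
$$\alpha_0\le A^{-2},\qquad\eta\alpha_0\le\tfrac12,\qquad2(T+\eta)\eta^2\alpha_0^2\le\eta/100.\tag{4}$$
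The *tag* of $S$ is $\frac\eta n\sum\xi\,\alpha(c,\omega)$, summed over its data examples. It determines the signed count of every pair $(c,\omega)$, and hence every true word. Let $\mathcal P$ be the finite set of possible nonzero tags. For $r\in\mathcal P$, let $B(r)$ be the corresponding root word.

**Data losses.** The feature of $(c,\omega,\xi)$ is $x=(L+1)^{-1/2}\sum_{l=0}^Le_{v_l}$. Let $V=\sqrt{L+1}\,Wx$ be the sum of the columns on the path. The loss is
$$-\xi\Big(\alpha(c,\omega)V^p+\kappa\sum_{l=1}^L\langle\omega_l,V^{l,0}+V^{l,1}\rangle\Big)+P_c(W).$$
The penalty is $P_c(W)=\frac1A\max\{0,\max_b\Gamma_b(W)\}$, where $b$ ranges over the certificates for $c$ and
$$\Gamma_b(W)=\langle a(b_0),V^s\rangle-R+\gamma+\frac1{\sqrt m}\sum_{l=1}^L\big\langle2b_l-\mathbf 1,\ V^{l,1}-V^{l,0}-\Delta b_l\big\rangle.\tag{5}$$
As a function of $V$, this loss is convex with Lipschitz constant at most
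$$\alpha_0+\kappa\sqrt{2LAq^L}+\sqrt{2L+1}/A\le(L+1)^{-1/2}.$$
It is therefore $1$-Lipschitz in $Wx$.

**Anchor losses.** Given an integer $J$ and nondecreasing knots $(\beta_j)_{j\in\mathbb Z}$ with $\beta_0=0$, define
$$\psi(y)=\frac12\sum_{|j|\le J}\big(|y-\beta_j|-|\beta_j|\big).$$
This function is convex and $(J+\frac12)$-Lipschitz, and $\psi\ge\psi(0)=0$. We use three choices of knots:
$$\text{pinned: }\beta_j=0,\qquad\text{type 0: }\beta_j=2j\Delta,\qquad\text{type 1: }\beta_j=(2j+(j\bmod2))\Delta.$$

The anchor of a node $v$ at level $l$ has feature $e_v$ and loss $\frac\kappa{n_v}\sum_i\psi_i(W_{iv})$. The sum is over the storage rows, and $J=J_v$. The function $\psi_i$ has type $0$ on band $(l,0)$, has type $1$ on band $(l,1)$, and is pinned elsewhere. At the root, all storage rows are pinned. The Lipschitz constant is at most $\kappa\sqrt{2Lm}\,(J_v+\frac12)/n_v\le1$.

**Controller loss.** The controller has feature $e_o$. Writing $u,s,p$ for the bands of the root column, its loss is $\frac12\max\{0,\Phi_{\rm read},\Phi_{\rm run}\}$, where
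$$\Phi_{\rm read}=\max_{r\in\mathcal P}\Big\{2rp-r^2-\tfrac12\langle a(B(r)),u\rangle\Big\},$$
$$\Phi_{\rm run}=\max_{b\in\{0,1\}^m}\Big\{|\langle a(b),u\rangle|-\mu\min\{\langle a(b),s\rangle,R\}\Big\}-\frac\eta{100}.$$
This loss is convex, nonnegative and zero at the origin. It is $1$-Lipschitz by (3) and (4).

The terms multiplied by $\xi$ have mean zero. All other terms are nonnegative and vanish at $W=0$. Therefore
$$F_D(0)=0,\qquad F_D(W)\ge\frac1n\sum_cP_c(W)\ge0.\tag{6}$$

### B.4 Typical samples

For a node $v$ and $1\le l\le L$, let $X_{v,l}=\sum\xi\,\omega_l\in\mathbb Z^m$, summed over the data examples whose path contains $v$. If $v$ is at level $l$, then $X_{v,l}\equiv B_v\pmod2$.

Let $\theta_v$ be the number of anchors of $v$ in $S$, divided by $n_v$. Let $\theta$ be the number of controllers, divided by $2n$. Call $S$ *typical* if:

1. $\|X_{v,l}\|_\infty\le J_v-2$ and $|\theta_v-1|\le1/(4J_v+2)$ for all $v,l$;
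2. $\theta\in[1/5,1/2]$;
3. some cell is sampled, and on every sampled cell the true leaf word is nonzero.

**Lemma B.3.** The sample is typical with probability $1-o(1)$.

*Proof.* A coordinate of $X_{v,l}$ is a sum of independent symmetric variables in $\{0,\pm1\}$. Its variance is at most the number of cells below $v$, which is at most $n_v/A$. Since $J_v\ge\sqrt A$, the Bernstein and Chernoff inequalities show that each scalar condition in item 1 fails with probability $e^{-\Omega(\sqrt A)}$. There are at most $n$ such conditions, and $\sqrt A/\ln n\to\infty$.

Item 2 follows from Hoeffding's inequality.

For item 3, the probability that no cell is sampled is at most $e^{-N}$. On a sampled cell the true word is uniform in $\{0,1\}^A$. It therefore vanishes on some sampled cell with probability at most $n2^{-A}$. ∎

Fix a typical sample. A *free run* is a finite initial segment of GD on $S$ with the penalties $P_c$ removed, using arbitrary subgradients. We first analyze free runs, and then show that the actual run is free.

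### B.5 Storing the tree

**Lemma B.4.** Let $X$ be an integer with $|X|\le J-2$. Suppose $|\vartheta-1|\le1/(4J+2)$ and $h\le\Delta$. Consider
$$y_0=0,\qquad y_{t+1}=y_t+h(X-\vartheta\sigma_t),\qquad\sigma_t\in\partial\psi(y_t).$$

(a) For pinned knots, $|y_t|\le2Jh$ for all $t$.

(b) For knots of type $0$ or $1$, $|y_t-\tilde y_t|\le\frac52\Delta$ for all $t$, where $\tilde y_t=2\Delta X\big(1-(1-\frac h{2\Delta})^t\big)$.

(c) For knots of type $0$ or $1$, $|y_t-\beta_X|\le2Jh$ whenever $t\ge\frac\Delta h(2\ln(4J)+18)$.

*Proof.* We always have $|\vartheta\sigma_t-\sigma_t|\le1/4$. Moreover, $\sigma_t\le X-\frac12$ if $y_t<\beta_X$, and $\sigma_t\ge X+\frac12$ if $y_t>\beta_X$. Thus, unless $y_t=\beta_X$, the step points toward $\beta_X$ and has length at least $h/4$. Every step has length at most $2Jh$. It follows that $[\beta_X-2Jh,\beta_X+2Jh]$ is invariant and cannot be jumped over. This proves (a).

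For types $0$ and $1$, the slope on $(\beta_j,\beta_{j+1})$ is $j+\frac12$. Hence $|\sigma_t-y_t/(2\Delta)|\le1$ whenever $|y_t|\le(2J-1)\Delta$. In that range,
$$|y_{t+1}-\tilde y_{t+1}|\le\Big(1-\frac h{2\Delta}\Big)|y_t-\tilde y_t|+\frac{5h}4.$$
The bound in (b) keeps $y_t$ in that range, because $|\tilde y_t|\le2\Delta(J-2)$. So (b) follows by induction.

At time $\lceil\frac{2\Delta}h\ln(4J)\rceil$ we have $|\tilde y_t-2\Delta X|\le\Delta/2$, and hence $|y_t-\beta_X|\le4\Delta$. The invariant interval is reached within $\lceil16\Delta/h\rceil$ further steps. This proves (c). ∎

In a free run, each storage entry in column $v$ and band $(l,0)$ or $(l,1)$ follows this recursion. Its parameters are $J=J_v$, $\vartheta=\theta_v$, and the corresponding coordinate $X$ of $X_{v,l}$. The time in part (c) is less than $t_0=A\Delta/h$.

Fix a path. Each coordinate of $V^{l,1}-V^{l,0}$ is the difference of a type $1$ entry and a type $0$ entry of column $v_l$, plus or minus $2L$ pinned entries. The first two entries have the same count $X$, so their target knots differ by $\Delta(X\bmod2)$. By (3),
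$$4(L+1)\sqrt n\,h\le\Delta/A^3.$$
Lemma B.4 therefore gives, for $1\le l\le L$,
$$\|V^{l,1}_t-V^{l,0}_t\|_\infty\le6\Delta\quad\text{for all }t,\tag{7}$$
$$\|V^{l,1}_t-V^{l,0}_t-\Delta B_{v_l}\|_\infty\le\Delta/A^3\quad\text{for }t\ge t_0.\tag{8}$$

### B.6 Writing the root

**Lemma B.5.** In a free run, $V^s_t=\rho_t\,a(B_o)$ on every path, where $0\le\rho_t\le R+\gamma/4$. Moreover, $\rho_t\le R/2$ for $t\le t_0$, and $\rho_t\ge R$ for $t\ge6t_0$.

*Proof.* Only controllers affect the bands $u$ and $s$, and they affect only the root column. Write $a=a(B_o)$.

At $t=0$ the constant $0$ is the unique maximizer in the controller loss. Hence $u_1=s_1=0$, and $p_1$ is the tag of $S$. This tag is nonzero by item 3 of typicality.

At $t=1$, the branch $r$ of $\Phi_{\rm read}$ has value $p_1^2-(r-p_1)^2$, while $\Phi_{\rm run}<0$. The unique maximizer is $r=p_1$. Therefore $u_2=\frac12\eta\theta a$ and $s_2=0$.

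We show by induction that for $t\ge2$,
$$u_t=\pm\tfrac12\eta\theta a,\qquad s_t=\rho_ta,\qquad0\le\rho_t\le R+R/t_0,\qquad|p_t|\le(t+\eta)\eta\alpha_0.$$
Assume these relations at time $t$. By (3), (4) and Lemma B.2(a):

- the branch $B_o$ of $\Phi_{\rm run}$ is at least $\eta\theta/2-2\eta/100$;
- every other branch of $\Phi_{\rm run}$ is at most $\eta\theta/4+\mu\rho_t/2-\eta/100\le\eta\theta/4$;
- $\Phi_{\rm read}\le\eta\theta/4+\eta/100$.

Since $\eta\theta/4\ge\eta/20$, the branch $B_o$ is the only active one. Thus $u_{t+1}=-u_t$ and $p_{t+1}=p_t+p_1$. The coefficient $\rho_t$ increases by $\eta\theta\mu=\theta R/t_0$ if $\rho_t<R$, by between zero and this amount if $\rho_t=R$, and not at all if $\rho_t>R$. This closes the induction.

The stated bounds follow from $\theta\in[1/5,1/2]$ and $R/t_0\le\gamma/4$. ∎

### B.7 The penalties

Fix a cell $c$ and a certificate $b$ for it. In a free run, (7) bounds the last term of (5) by $7LG$ in absolute value. Since $R=AG$, Lemma B.5 gives
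$$\Gamma_b(W_t)\le-R/2+\gamma+7LG<0\qquad\text{for }t\le t_0.\tag{9}$$

For any two words, $\langle2b_l-\mathbf 1,B_{v_l}-b_l\rangle=-\operatorname{dist}(b_l,B_{v_l})$, where $\operatorname{dist}$ is Hamming distance. By (8) and $LG/A^3\le\gamma/4$, for $t\ge t_0$ we have
$$\Gamma_b(W_t)=\rho_t\langle a(b_0),a(B_o)\rangle-R+\gamma-\frac Gm\sum_{l=1}^L\operatorname{dist}(b_l,B_{v_l})+\epsilon_t,\qquad|\epsilon_t|\le\frac\gamma4.\tag{10}$$

**Sampled cells are never penalized.** Suppose $c$ is sampled. Then $B_{v_L}$ is nonzero on $c$, so $b_L\ne B_{v_L}$. Let $l$ be the smallest index with $b_l\ne B_{v_l}$.

- If $l=0$, then (10) is at most $(R+\gamma/4)/2-R+5\gamma/4<0$.
- If $l\ge1$, both sequences are consistent and agree at level $l-1$. Hence $Hb_l=HB_{v_l}$, and Lemma B.2(b) gives $\operatorname{dist}(b_l,B_{v_l})>m/A^2$. Since $G/A^2=2\gamma$, (10) is at most $\gamma/4+\gamma-2\gamma+\gamma/4<0$.

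Together with (9), this shows that every penalty occurring in $F_S$ vanishes in a neighborhood of every iterate of a free run. By induction on $t$, the actual run of GD is a free run.

**Unsampled cells are penalized.** If $c$ is not sampled, then $b=(B_{v_0},\dots,B_{v_L})$ is a certificate for $c$. By (10), $\Gamma_b(W_t)\ge\gamma/2$ for $t\ge6t_0$. At all times, $\Gamma_b(W_t)\ge-R-7LG\ge-2R$. Since $\Gamma_b$ is affine and $R=2A^3\gamma$,
$$\Gamma_b(\bar W)\ge\frac\gamma2-\frac{6t_0}T\cdot3R\ge\frac\gamma2-\frac{36\gamma}A\ge\frac\gamma4.$$
Thus $P_c(\bar W)\ge\gamma/(4A)$.

A given cell is unsampled with probability $(1-1/n)^n\ge1/4$. By Lemma B.3, with probability at least $1/8$ it is unsampled and $S$ is typical. Now (6) gives
$$\mathbb E\,F_D(\bar W)\ge\frac Nn\cdot\frac18\cdot\frac\gamma{4A}\ge\frac\gamma{32A^4}=\frac\Lambda{64A^{15}}\ge\frac\Lambda{A^{16}}.$$
This proves Proposition B.1, and with it Theorem 3.3. ∎
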